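# Dead-Zone Cascade Observer with an Order-Optimal Trade-off between Accuracy and Control Energy under Bounded Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In active disturbance rejection control, sensor noise forces a compromise between tracking accuracy and control effort. This work determines that compromise for a chain of $m\ge2$ integrators with an arbitrary matched disturbance bounded by $L$ and arbitrary measurement noise bounded by $N$. The mean square of the control may exceed that of the disturbance by a fraction $\varepsilon>0$, plus an idle allowance $\varepsilon\delta^2$ with $0<\delta\le L$. Over all deterministic causal controllers, the least worst-case steady-state tracking error is, up to factors depending only on $m$,

$$
N\Big(1+\frac1\varepsilon\Big)^{m-\frac12}\Big(1+\frac{\ln(L/\delta)}{\ln(2+\varepsilon)}\Big).
$$

This order is attained by a finite cascade of observers with geometrically spaced bandwidths and dead zones, for which a rule for the depth and tuning is given. Under the same budget, the error of every stabilizing linear time-invariant design, including the linear cascade extended state observer of any depth, grows at least linearly in $L/\delta$.

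## 1. Introduction

Active disturbance rejection control (ADRC [1]) collects the unknown part of a plant in one signal, the total disturbance. An extended state observer (ESO) estimates this signal, and the controller cancels it. A faster observer tracks better but passes more sensor noise to the actuator [2].

Łakomy and Madonski [3] addressed this conflict with a cascade of $p$ ESOs whose bandwidths grow by a fixed ratio $\alpha$. They proved input-to-state stability and compared tracking error, control energy and disturbance estimation error in simulations. They left the choice of $p$ and of the bandwidths open. The cascade was later tested on a power converter [4] and related to higher-order ESOs [5]. Other remedies for noise use switched [6], nonlinear [7] or adaptive [8] gains, or dead zones in the output injection [9, 10].

These works give guarantees for particular designs, but not the best accuracy available for a given control effort. Known performance limits do not give it either. The classical integral constraints concern linear loops [11]. The theory of optimal causal differentiation, now available for every order [12], puts no price on control effort. Goel and Hassibi [13] showed that noisy measurements rule out a bounded cost ratio against a clairvoyant controller for unstable plants, and then studied additive regret for linear controllers.

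This work finds the order of the best accuracy for the integrator-chain model of ADRC, with disturbance and noise restricted only in amplitude. A lower bound is proved for all deterministic causal controllers, including nonlinear, switching and adaptive ones. A nonlinear version of the cascade of [3] matches it, at all disturbance levels between $\delta$ and $L$ simultaneously. When $L/\delta$ is large, no choice of depth or gains lets the linear cascade do the same. To the author's knowledge, the exponent $m-\frac12$ and the logarithmic dependence on $L/\delta$ are both new.

Several tools are borrowed. Dead zones across scales are a causal form of soft thresholding [14], related to adaptive bandwidth selection [15]. The energy estimates use the completion of squares from $H_\infty$ control [16]. Indistinguishable disturbances are a standard source of lower bounds [12], and they are repeated in time in [17] to bound a steady-state error.

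*Notation.* $D=d/dt$, and $I$ is integration from $0$. Transfer functions act with zero initial state. The symbol $\|\cdot\|_q$ denotes the norm of $L^q(0,T)$, with $T$ arbitrary. Pointwise inequalities hold almost everywhere. The function $\operatorname{sat}_\theta$ clips to $[-\theta,\theta]$, and $\operatorname{dz}_\theta(x)=x-\operatorname{sat}_\theta(x)$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $m$, and $c,C$ may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $\lambda=m/(m-1)$. The maximal operator $\mathcal M$ is recalled in Appendix A.

## 2. Preliminaries: control effort and linear ESO

Consider the plant of [3], written in terms of the tracking error $e$:

$$
e^{(n)}=\hat g u+d,\qquad y=e+w. \tag{1}
$$

Here $\hat g\ne0$ is the nominal input gain and $w$ is the noise. The total disturbance $d$ also absorbs the $n$-th derivative of the reference. Two measures of effort lead to the same model,

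$$
e^{(m)}=\rho-\nu,\qquad y=e+w,\qquad m\ge2. \tag{2}
$$

* For the energy of $u$, take $m=n$, $\rho=d$ and $\nu=-\hat gu$.
* For the energy of $\dot u$, take $m=n+1$, $\rho=\dot d$ and $\nu=-\hat g\dot u$. This is the extended-state model, and $e^{(m-1)}=d+\hat gu$ is the uncancelled disturbance.

Ideal cancellation means $\nu=\rho$. The initial state of (2) is arbitrary but fixed.

**Assumption 1.** The signals $\rho,w$ are measurable, with $|\rho|\le L$ and $|w|\le N$ for known $L,N>0$. Such pairs are called admissible.

**Assumption 2.** The controller is a deterministic causal map $y\mapsto\nu$. For every admissible pair and every $T$, the loop has a unique solution on $[0,T]$, and $\nu\in L^2(0,T)$.

**Remark 1.** As in [3], the total disturbance is treated as a signal with a given bound. If it depends on the state or the input, the upper bounds below apply to every trajectory along which Assumption 1 holds.

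Fix $\varepsilon>0$ and $0<\delta\le L$. A controller is *$(\varepsilon,\delta)$-economical* if, for every admissible pair,

$$
\limsup_{T\to\infty}\frac1T\int_0^T\big[\nu^2-\rho^2-\varepsilon(\rho^2+\delta^2)\big]\,dt\le0. \tag{3}
$$

Its accuracy at the disturbance level $\ell\in[\delta,L]$ is measured by

$$
E_j(\ell)=\sup_{|\rho|\le\ell,\ |w|\le N}\ \limsup_{t\to\infty}|e^{(j)}(t)|,\qquad j\in\{0,m-1\}.
$$

The limitation of linear designs is seen at a single frequency.

**Proposition 1.** *Every stabilizing, finite-dimensional, linear time-invariant controller that satisfies (3) has*

$$
E_0(\ell)\ge\frac{N}{4\sqrt{2\varepsilon}}\cdot\frac{\ell}{\delta}.
$$

*Proof.* With $H$ the complementary sensitivity, $\nu=H\rho+s^mHw$ and $e=s^{-m}(1-H)\rho-Hw$, up to transients. Take $\rho=0$ and $w=N\sin\omega t$, where $\omega^m=2\sqrt{2\varepsilon}\,\delta/N$. Then (3) gives $\frac12N^2\omega^{2m}|H(i\omega)|^2\le\varepsilon\delta^2$, that is, $|H(i\omega)|\le\frac12$. Hence $\rho=\ell\sin\omega t$ and $w=0$ produce an error of amplitude at least $\ell/(2\omega^m)$. ∎

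This covers ADRC with the standard ESO and with the cascade of [3], for all depths and all stabilizing gains.

## 3. Main result: dead-zone cascade observer

### 3.1. Concept

One level of the cascade, with input $r$ and bandwidth $\omega$, is an observer followed by a smoother:

$$
\dot\xi=A\xi+\mathbf l\,(r-\xi_1),\qquad \dot\psi=A\psi+\mathbf b\,\mathbf k^\top(\xi-\psi).
$$

Here $(A,\mathbf b)$ is the chain of $m$ integrators, and $\mathbf l,\mathbf k$ place all eigenvalues at $-\omega$. For $m=n+1$ the first equation is an ESO. The transfer function from $r$ to $\psi_1$ has relative degree at least $m+1$ and asymptotically reproduces polynomials of degree below $m$. It therefore equals $G(s/\omega)$, where

$$
G(s)=\frac{1}{(1+s)^{2m}}\sum_{j=0}^{m-1}\binom{2m}{j}s^j .
$$

Take bandwidths $\omega_i=\alpha^{i-1}\omega_1$ for $i=1,\dots,p$, as in [3]. Unlike in [3], each level receives the residual left by the preceding one. Put

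$$
G_i(s)=G(s/\omega_i),\qquad S_i=1-G_i,\qquad P_0=1,\qquad P_i=S_iP_{i-1}.
$$

Then

$$
1=P_k+\sum_{i=1}^kG_iP_{i-1},\qquad 0\le k\le p. \tag{4}
$$

The cascade output with threshold $\theta$ is

$$
\mathcal C_\theta z=G_1z+\sum_{i=2}^pG_i\operatorname{dz}_\theta(P_{i-1}z). \tag{5}
$$

A fast level thus contributes only when the slower ones leave a residual larger than $\theta$.

The controller reads the cascade through two thresholds. A narrow one, of order $N$, feeds a nonlinear first-order lag that cancels most of the disturbance. A wide one feeds a weak correction that prevents drift of the tracking error.

### 3.2. General design

Let $\sigma_0(x)=\eta^{-1/(m-1)}|x|^\lambda\operatorname{sign}x$ and $\sigma=\operatorname{sat}_{2L}\circ\,\sigma_0$. The controller is

$$
z=y+\mathcal C_{\theta_2}z,\qquad
\nu_1=\sigma\big(D^{m-1}\mathcal C_{\theta_1}z\big),\qquad
\nu_2=D^m\mathcal C_{\theta_2}z,\qquad
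\nu=\nu_1+\nu_2. \tag{6}
$$

Since $G$ has relative degree $m+1$, the signal $\mathcal C_\theta z$ and its first $m$ derivatives are linear functions of the filter states. So (6) is a globally Lipschitz system of ordinary differential equations and satisfies Assumption 2.

For $\alpha\ge\alpha_0$ and $0<\mu\le\frac1{10}$, set

$$
\theta_1=C_0N,\qquad \theta_2=\frac{2C_0N}{\mu^{2m-1}},\qquad
\eta=\frac{C_1\alpha^{m(m-1)}N}{\mu},\qquad \omega_1^m=\frac{\mu^2\delta}{\theta_2}, \tag{7}
$$

and take any depth $p\ge2$ with

$$
N\omega_{p-1}^m\ge L. \tag{8}
$$

The two remaining parameters are chosen from the budget:

$$
\gamma=\sqrt{1+\varepsilon/2}-1,\qquad
\mu^2=\min\Big\{\frac1{100},\frac{\gamma}{C_2\alpha_0^{2m}}\Big\},\qquad
\alpha^{2m}=\frac{\gamma}{C_2\mu^2}. \tag{9}
$$

The constants $\alpha_0\ge2$, $C_0\ge1$, $C_1$ and $C_2$ depend only on $m$ and are fixed in the proof. Rule (9) gives

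$$
\mu^{-2}\asymp1+1/\varepsilon,\qquad \ln\alpha\asymp\ln(2+\varepsilon). \tag{10}
$$

**Theorem 1.** *Consider (2) under Assumptions 1 and 2, with $m\ge2$, $\varepsilon>0$ and $0<\delta\le L$. For $\ell\in[\delta,L]$ put*

$$
\Phi(\ell)=N\Big(1+\frac1\varepsilon\Big)^{m-\frac12}\Big(1+\frac{\ln(\ell/\delta)}{\ln(2+\varepsilon)}\Big),\qquad
\Psi(\ell)=\Big(\frac N{\sqrt\varepsilon}\Big)^{\frac1m}\ell^{\frac{m-1}m}.
$$

*(a) The controller (6)–(9) is $(\varepsilon,\delta)$-economical and has $E_0(\ell)\le C\Phi(\ell)$ for all $\ell\in[\delta,L]$. If $\varepsilon\le1$, it also has $E_{m-1}(\ell)\le C\Psi(\ell)$. From the zero initial state, these error bounds hold at all times, and the integral in (3) is nonpositive for every $T$.*

*(b) Every $(\varepsilon,\delta)$-economical controller has $E_0(\ell)\ge c\Phi(\ell)$ for all $\ell\in[\delta,L]$. If $\varepsilon\le1$, it also has $E_{m-1}(\ell)\ge c\Psi(\ell)$.*

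**Remark 2.** By (7) and (10), the least depth allowed by (8) is

$$
p\asymp1+\frac{\ln\big((1+1/\varepsilon)L/\delta\big)}{\ln(2+\varepsilon)}.
$$

Further levels leave the guarantees unchanged.

Part (a) is proved in Sections 3.3 and 3.4, and part (b) in Section 4.

### 3.3. Estimates for the cascade

In this subsection $\alpha\ge\alpha_0$ and $\mu\le\frac1{10}$ are arbitrary. Appendix A gives, for $0\le j\le m$,

$$
|D^jG_if|\le C\omega_i^{j}\mathcal Mf,\qquad |S_iI^jf|\le C\omega_i^{-j}\mathcal Mf. \tag{11}
$$

Since $\alpha\ge2$, summing two geometric series gives, for $\omega>0$ and $a\ge1$,

$$
\sum_i\min\{(\omega_i/\omega)^a,\ \omega/\omega_i\}\le4. \tag{12}
$$

The first estimate shows that the residual gains do not grow with the depth.

**Lemma 1.** *Let $P^*f=\max_{0\le i\le p}|P_if|$. There are $\alpha_0$ and $C_0$ such that $\|P^*f\|_q\le C_0\|f\|_q$ for all $\alpha\ge\alpha_0$, all $p$ and all $2\le q\le\infty$.*

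*Proof.* By (4), $P_i=S_i-\sum_{j<i}(S_iI)(DG_j)P_{j-1}$. Hence (11) gives

$$
P^*f\le C\mathcal Mf+\frac{C}{\alpha-1}\mathcal M\mathcal MP^*f .
$$

The operator $\mathcal M$ has norm at most $2$ on $L^q$, and $\|P^*f\|_q$ is finite. For large $\alpha_0$ the last term is absorbed by the left side. ∎

The next three lemmas are open-loop statements about an input $z=h+w$ with $|w|\le N$. By Lemma 1, $|P_iw|\le\theta_1\le\theta_2/2$.

**Lemma 2.** *Let $h=I^m\varrho$ with $|\varrho|\le3L$, and let $\zeta=D^{m-1}(h-\mathcal C_{\theta_1}z)$. If $C_1$ is large enough, then for $q\in\{2,\infty\}$*

$$
10\,\mu^{-1/(m-1)}\|\sigma_0(\zeta)\|_q\le\tfrac1{10}\big(\|\varrho\|_q+\|\mu^2\delta\|_q\big).
$$

*Proof.* By (4) and (5),

$$
h-\mathcal C_{\theta_1}z=P_ph-G_1w+\sum_{i=2}^pG_ib_i,\qquad
b_i=P_{i-1}h-\operatorname{dz}_{\theta_1}(P_{i-1}h+P_{i-1}w).
$$

Since $|P_{i-1}w|\le\theta_1$, we have $|b_i|\le\min\{2\theta_1,|P_{i-1}h|\}$. Moreover, $P_{i-1}h=S_{i-1}I^mP_{i-2}\varrho$. At a fixed time put

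$$
B=\alpha^m\mathcal M\mathcal MP^*\varrho+\mu^2\delta,\qquad \omega=(B/N)^{1/m}.
$$

By (7), (8) and Lemma 1, $N\omega_1^m\le B\le C\alpha^mL\le CN\omega_p^m$. Thus $\omega_1\le\omega\le C\omega_p$. Now (11) yields

$$
\begin{aligned}
|D^{m-1}G_ib_i|&\le C\min\{N\omega_i^{m-1},B/\omega_i\}=CN\omega^{m-1}\min\{(\omega_i/\omega)^{m-1},\omega/\omega_i\},\\
|D^{m-1}P_ph|&=|S_pIP_{p-1}\varrho|\le CB/\omega_p\le CN\omega^{m-1},\\
|D^{m-1}G_1w|&\le CN\omega_1^{m-1}\le CN\omega^{m-1}.
\end{aligned}
$$

By (12), $|\zeta|\le CN\omega^{m-1}$, and therefore

$$
|\sigma_0(\zeta)|\le C(N/\eta)^{1/(m-1)}B=C(\mu/C_1)^{1/(m-1)}\alpha^{-m}B,
$$

with $C$ independent of $C_1$. Finally, $\|\alpha^{-m}B\|_q\le4C_0\|\varrho\|_q+\|\mu^2\delta\|_q$. A large $C_1$ gives the claim. ∎

If $h=I^{m-1}\chi$, then (11) gives, for $i\ge1$,

$$
|P_ih|=|S_iI^{m-1}P_{i-1}\chi|\le C\omega_i^{1-m}\mathcal MP^*\chi. \tag{13}
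$$

**Lemma 3.** *If $h=I^{m-1}\chi$ with $\chi$ locally bounded, then*

$$
\|D^m\mathcal C_{\theta_2}z\|_2\le C\alpha^{2m}\mu^2\|\sigma_0(\chi)\|_2+C\mu^2\delta\sqrt T.
$$

*Proof.* Let $\beta=(m+1)/(m-1)$. For $i\ge2$ and $x=|P_{i-1}h|$,

$$
|\operatorname{dz}_{\theta_2}(P_{i-1}z)|\le(x-\theta_2/2)_+\le\min\{x,\ (2/\theta_2)^{\beta-1}x^\beta\}.
$$

At a fixed time put

$$
F=\alpha^{m-1}\big(\mathcal M[(\mathcal MP^*\chi)^\beta]\big)^{1/\beta}+\theta_2\omega_1^{m-1},\qquad
\omega=(F/\theta_2)^{1/(m-1)}\ge\omega_1.
$$

By (11), (13) and Jensen's inequality,

$$
|D^mG_i\operatorname{dz}_{\theta_2}(P_{i-1}z)|\le CF\min\{\omega_i,\ \omega^2/\omega_i\}.
$$

For the first level, $|D^mG_1z|\le C\omega_1(\mathcal M\chi+N\omega_1^{m-1})\le CF\omega$. Summing with (12),

$$
|D^m\mathcal C_{\theta_2}z|\le CF\omega=C\theta_2^{-1/(m-1)}F^\lambda.
$$

Since $2\lambda/\beta=2m/(m+1)>1$, the maximal inequality and Lemma 1 with $q=2\lambda$ give

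$$
\|D^m\mathcal C_{\theta_2}z\|_2\le C\alpha^m\theta_2^{-1/(m-1)}\|\chi\|_{2\lambda}^\lambda+C\theta_2\omega_1^m\sqrt T.
$$

Here $\|\chi\|_{2\lambda}^\lambda=\eta^{1/(m-1)}\|\sigma_0(\chi)\|_2$. By (7), $(\eta/\theta_2)^{1/(m-1)}=C\alpha^m\mu^2$ and $\theta_2\omega_1^m=\mu^2\delta$. ∎

**Lemma 4.** *Let $h=I^{m-1}\chi$ with $|\sigma_0(\chi)|\le2\ell$, where $\ell\in[\delta,L]$. Then $e=h-\mathcal C_{\theta_2}z$ satisfies*

$$
|e|\le C\theta_2\Big(1+\frac{\ln(\ell/\delta)}{\ln\alpha}\Big),\qquad
|e^{(m-1)}|\le C\alpha^{2m-2}(N/\mu)^{1/m}\ell^{1/\lambda}.
$$

*Proof.* We have $|\chi|\le X:=\eta^{1/m}(2\ell)^{1/\lambda}$, and (7) gives

$$
X\asymp\theta_2\big(\alpha\omega_1(\ell/\delta)^{1/m}\big)^{m-1}.
$$

By (13), there is $C_3\ge1$ such that, for $i\ge1$,

$$
|P_ih|\le\tfrac12\theta_2(\Omega/\omega_i)^{m-1},\qquad \Omega=C_3\alpha\omega_1(\ell/\delta)^{1/m}.
$$

Since $\omega_1^m\ell/\delta\le L/N$, condition (8) gives $\omega_1<\Omega\le C_3\omega_p$.

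Let $k$ be the first index with $\omega_k\ge\Omega$, or $k=p$ if there is none. Then $|P_kh|\le C\theta_2$ and $\omega_k\le\alpha\Omega$, so $k\le C(1+\ln(\ell/\delta)/\ln\alpha)$. For $i>k$ we have $|P_{i-1}z|\le\theta_2$, and these levels contribute nothing to (5). Hence, by (4),

$$
e=P_kh-G_1w+\sum_{i=2}^kG_i\big(\operatorname{sat}_{\theta_2}(P_{i-1}z)-P_{i-1}w\big).
$$

The input of each $G_i$ is bounded by $2\theta_2$. Thus $|e|\le Ck\theta_2$, and

$$
|e^{(m-1)}|\le C_0X+C\theta_2\omega_k^{m-1}\le C\alpha^{m-1}X.
$$

Substituting $\eta$ from (7) completes the proof. ∎

### 3.4. Closed loop

In the loop (2), (6), define

$$
h=z-w=e+\mathcal C_{\theta_2}z,\qquad \chi=h^{(m-1)},\qquad \Delta=\nu_1-\sigma(\chi).
$$

Then $\dot\chi=\rho-\nu_1=:\varrho$, with $|\varrho|\le3L$. Also $\nu_1=\sigma(\chi-\zeta)$, with $\zeta$ defined as in Lemma 2. Let $|\rho|\le\ell$, and suppose first that the initial state is zero.

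*Error of the fast path.* For all real $a,b$,

$$
|\sigma(a+b)-\sigma(a)|\le\mu|\sigma(a)|+10\mu^{-1/(m-1)}|\sigma_0(b)|. \tag{14}
$$

For $\sigma_0$ in place of $\sigma$, the left side is at most $2\eta^{-1/(m-1)}(|a|+|b|)^{\lambda-1}|b|$. This is bounded by the first term on the right if $|b|\le\mu|a|/4$, and by the second otherwise. The inequality passes to $\sigma$, because $\sigma$ is $\sigma_0$ applied to a clipped argument and clipping is 1-Lipschitz.

Apply (14) with $a=\chi-\zeta$ and $b=\zeta$. Lemma 2 gives

$$
\|\Delta\|_q\le\mu\|\nu_1\|_q+\tfrac1{10}\big(\|\rho-\nu_1\|_q+\|\mu^2\delta\|_q\big),\qquad q\in\{2,\infty\}. \tag{15}
$$

*Accuracy.* We have $\dot\chi=-\sigma(\chi)+\rho-\Delta$, with $\sigma$ odd and nondecreasing. Therefore

$$
\|\sigma(\chi)\|_\infty\le\ell+\|\Delta\|_\infty,\qquad \|\nu_1\|_\infty\le\ell+2\|\Delta\|_\infty.
$$

By (15), $\|\Delta\|_\infty\le\frac15(\|\nu_1\|_\infty+\ell)$. It follows that $\|\Delta\|_\infty\le\frac23\ell$ and $|\sigma(\chi)|\le\frac53\ell<2L$. In particular $\sigma(\chi)=\sigma_0(\chi)$. Lemma 4, together with (7) and (10), now gives both error bounds of Theorem 1(a).

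*Energy.* The function $W(\chi)=2\int_0^\chi\sigma$ is nonnegative and satisfies

$$
\dot W+\nu_1^2-\rho^2=\Delta^2-(\rho-\sigma(\chi))^2. \tag{16}
$$

Put $Z=\|\rho-\sigma(\chi)\|_2$ and $R=\|\rho\|_2+\mu^2\delta\sqrt T$. Since $\|\rho-\nu_1\|_2\le Z+\|\Delta\|_2$, inequality (15) gives

$$
9\|\Delta\|_2\le Z+10\mu\|\nu_1\|_2+\mu^2\delta\sqrt T.
$$

Hence $\|\Delta\|_2^2\le Z^2+4\mu^2\|\nu_1\|_2^2+\mu^4\delta^2T$. When (16) is integrated, $Z^2$ cancels and leaves $(1-4\mu^2)\|\nu_1\|_2^2\le R^2$. Using (15) once more,

$$
\|\nu_1\|_2\le(1+3\mu^2)R,\qquad \|\sigma_0(\chi)\|_2\le\|\nu_1\|_2+\|\Delta\|_2\le2R.
$$

Adding the bound on $\nu_2$ from Lemma 3, we obtain a constant $C_2$, independent of $\alpha$ and $\mu$, such that

$$
\|\nu\|_2\le\|\rho\|_2+C_2\alpha^{2m}\mu^2\big(\|\rho\|_2+\delta\sqrt T\big). \tag{17}
$$

By (9), $C_2\alpha^{2m}\mu^2=\gamma$ and $2\gamma+\gamma^2=\varepsilon/2$. Squaring (17) gives

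$$
\|\nu\|_2^2\le\|\rho\|_2^2+\varepsilon\big(\|\rho\|_2^2+\delta^2T\big).
$$

*Arbitrary initial state.* Regard $\zeta$, $\nu_2$, $e$ and $e^{(m-1)}$ as functionals of $(h,w)$, using

$$
h-\mathcal C_\theta z=S_1h-G_1w-\sum_{i\ge2}G_i\operatorname{dz}_\theta(P_{i-1}z).
$$

Suppose $h$ is changed by a function that is eventually a polynomial of degree below $m$. Then these four signals change by exponentially decaying terms, because $S_1$ has a zero of order $m$ at the origin, the filters are stable and the dead zones are Lipschitz.

Up to such terms, we may therefore replace $h$ by $I^m(\varrho1_{[t_1,\infty)})$ in Lemma 2, and by $I^{m-1}(\chi1_{[t_1,\infty)})$ in Lemmas 3 and 4, for any $t_1\ge0$. Since $\zeta$ is bounded and $\sigma_0$ is locally Lipschitz, $\sigma_0(\zeta)$ also changes by an exponentially decaying term.

Letting $t_1\to\infty$ gives (15) with essential upper limits in place of the norms $\|\cdot\|_\infty$. The accuracy argument then gives $\limsup|\sigma(\chi)|\le\frac53\ell$. So $\sigma(\chi)=\sigma_0(\chi)$ and $|\sigma_0(\chi)|\le2\ell$ after a finite time, and Lemma 4 bounds the steady-state errors.

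With $t_1=0$, the $L^2$ estimates, and hence (17), acquire only additive constants independent of $T$. This gives (3) and proves Theorem 1(a). ∎

**Remark 3.** The auxiliary signal $z$ may drift, but it need not be computed. The residuals $r_i=P_iz$ satisfy

$$
r_1=y+\sum_{i\ge2}G_i\operatorname{dz}_{\theta_2}(r_{i-1}),\qquad r_i=S_ir_{i-1}\quad(i\ge2).
$$

Otherwise $z$ enters (6) only through $D^{m-1}G_1z=(s^{m-1}G_1/S_1)r_1$ and its derivative. This last filter has relative degree two. Its input and output are bounded because $\chi$ is bounded, so the state of an observable realization is bounded. All other filters are stable and have bounded inputs.

## 4. Verification of optimality

### 4.1. Methodology

Fix an $(\varepsilon,\delta)$-economical controller and $\ell\in[\delta,L]$. The measurement depends on $(\rho,w)$ only through $I^m\rho+w$. By Assumption 2, pairs for which this signal agrees up to some time generate the same control up to that time.

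For a first bound, let $f(t)=N\sin^m\omega t$, with $\omega\asymp(\ell/N)^{1/m}$ chosen so that $|f^{(m)}|\le\ell$. The pairs $\pm(f^{(m)},-f)$ generate the same control, and their errors differ by $2f$. Hence

$$
E_0(\ell)\ge N,\qquad E_{m-1}(\ell)\ge cN^{1/m}\ell^{1/\lambda}. \tag{18}
$$

The sharper tests use *hidden constants*. After any past, consider a window of length $\tau$ starting at $t_j$, and on it the pair

$$
\rho=\bar\rho+a,\qquad w=-a(t-t_j)^m/m!,\qquad |a|\tau^m\le N. \tag{19}
$$

The control on this window does not depend on $a$. So $a$ may be chosen with knowledge of that control.

The tests are played in *rounds*. With time measured from the start of a round, put

$$
v(t)=\int_0^t(\rho-\nu)=e^{(m-1)}(t)-e^{(m-1)}(0),\qquad
Q(t)=\int_0^t\big[\rho^2-\nu^2+\varepsilon(\rho^2+\delta^2)\big].
$$

Thus $Q$ is the unspent part of the budget.

**Lemma 5.** *Let $T_*,b>0$ and $K_0,K_1\ge0$. Suppose that, after every admissible past and for each $\varsigma\in\{-1,1\}$, there is a continuation of length $T_*$, with $|\rho|\le\ell$ and $|w|\le N$, along which either*

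*(i) $Q$ reaches $-b$, or*

*(ii) $\varsigma\,(I^{m-1}v)(T_*)\ge K_0$ and $\max|v|\ge2K_1$.*

*Then $E_0(\ell)\ge K_0$ and $E_{m-1}(\ell)\ge K_1$.*

*Proof.* We have $e(T_*)=\pi+(I^{m-1}v)(T_*)$, where $\pi=\sum_{j<m}e^{(j)}(0)T_*^j/j!$ is determined by the past. Choose $\varsigma$ with $\varsigma\pi\ge0$. In case (ii), $|e|$ reaches $K_0$ and $|e^{(m-1)}|$ reaches $K_1$ during the round. In case (i), end the round when $Q$ first equals $-b$. Such a round has $\int\nu^2\ge b$.

Concatenate infinitely many rounds. If their total length were finite, all but finitely many would be of type (i). Extending the pair by zero would then contradict $\nu\in L^2_{\rm loc}$. So the rounds define an admissible pair on $[0,\infty)$.

If only finitely many rounds were of type (ii), the upper limit in (3) would be at least $b/T_*>0$. Hence type (ii) occurs infinitely often. ∎

Both tests below use only Assumption 2 to establish this alternative. By mirroring all signals, it suffices to treat $\varsigma=1$.

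Each round consists of $K$ stages, each at most half as long as the preceding one. Recall that

$$
(I^{m-1}v)(T_*)=\int_0^{T_*}\frac{(T_*-t)^{m-2}}{(m-2)!}\,v(t)\,dt. \tag{20}
$$

Within a stage, $T_*-t$ is at least the time left in that stage and at most twice the length of the stage.

### 4.2. Test A: escalating disturbance

Let $\Lambda=C_4(2+\varepsilon)$, with $C_4\ge\max\{5,2^m\}$ large, and let $K=\lfloor\log_\Lambda(\ell/\delta)\rfloor$. Suppose $K\ge1$. Stage $k=1,\dots,K$ is a single window, with start $t_k$ and length $\tau_k$, where

$$
\kappa_k=\delta\Lambda^k,\qquad \tau_k=(N/\kappa_k)^{1/m},\qquad b=\kappa_1^2\tau_1/\Lambda.
$$

In stage $k$ use (19) with $\bar\rho=0$. If $a=0$ leads to (i), choose it and stop. Otherwise choose $a=\kappa_k$.

Suppose the test never stops. The numbers $\kappa_k^2\tau_k$ grow by a factor of at least $\Lambda$, so

$$
Q(t_k)\le2(1+2\varepsilon)\kappa_k^2\tau_k/\Lambda.
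$$

The choice $a=0$ did not lead to (i), and it generates the same control. Therefore, on stage $k$,

$$
\int\nu^2\le Q(t_k)+\varepsilon\delta^2\tau_k+b\le\frac{3+5\varepsilon}{\Lambda}\kappa_k^2\tau_k\le\vartheta^2\kappa_k^2\tau_k,\qquad \vartheta=\sqrt{5/C_4}\le1.
$$

By the Cauchy–Schwarz inequality,

$$
v(t)\ge v(t_k)+\kappa_k(t-t_k)-\vartheta\kappa_k\tau_k.
$$

By induction, $v(t_k)\ge0$. For large $C_4$, each stage thus contributes to (20) at least

$$
\frac N{m!}-\frac{2^{m-2}\vartheta N}{(m-2)!}\ge\frac{N}{2\,m!}.
$$

Lemma 5 gives $E_0(\ell)\ge KN/(2\,m!)$. Combined with (18), which also covers $K=0$, this yields

$$
E_0(\ell)\ge cN\Big(1+\frac{\ln(\ell/\delta)}{\ln(2+\varepsilon)}\Big). \tag{21}
$$

### 4.3. Test B: tight budget

In this test the controller loses part of its budget whenever $v$ is small, so it must leave $v$ large most of the time. Put

$$
\vartheta=\frac1{m2^{m+1}},\qquad J=\Big\lfloor\frac1{400\varepsilon}\Big\rfloor,\qquad \phi^2=\frac{11}{\vartheta J}.
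$$

Assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(m)<1$ is so small that $J\ge1$ and $\phi\le\frac12$. Then $J\asymp1/\varepsilon$ and $\phi\asymp\sqrt\varepsilon$.

Let $\Lambda=\max\{500,2^m\}$ and $K=1+\lfloor\log_\Lambda(\ell/\delta)\rfloor$. Stage $k$ consists of $J$ windows of length $\tau_k$, where

$$
\kappa_k=\frac{\delta\Lambda^{k-1}}{10},\qquad \tau_k=\Big(\frac N{\phi\kappa_k}\Big)^{1/m},\qquad b=\frac{\kappa_1^2\tau_1}2.
$$

*Normalization.* In stage $k$, measure time in units of $\tau_k$, and $\rho,\nu,\delta$ in units of $\kappa_k$. Measure $v$ in units of $\kappa_k\tau_k$, and $Q,b$ in units of $\kappa_k^2\tau_k$. Windows then have length one, $\delta\le10$ and $b\le\frac12$. Any $|\rho|\le10$ is allowed, and constants $|a|\le\phi$ can be hidden.

Define a convex function $V$ by $V(0)=0$ and $V'(v)=10+4\operatorname{sat}_2(v)$. It satisfies

$$
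V(v)\ge10v\ \ \text{for all }v,\qquad V(v)\le18v\ \ \text{for }v\ge0,\qquad V(v)\le2v\ \ \text{for }v\le0. \tag{22}
$$

Put $U=Q-V(v)$.

*One window.* On the window starting at $t_j$, let $v_j=v(t_j)$ and use (19) with $\bar\rho=V'(v_j)/2\in[1,9]$. The identity

$$
\rho^2-\nu^2=a^2-(\nu-\bar\rho)^2+2\bar\rho(\rho-\nu)
$$

gives, for $t$ in the window,

$$
U(t)-U(t_j)\le200\varepsilon+a^2-\int_{t_j}^t(\nu-\bar\rho)^2-\big[V(v(t))-V(v_j)-V'(v_j)(v(t)-v_j)\big]. \tag{23}
$$

The bracket is nonnegative by convexity. Choose $a$ as follows.

* If $|v_j|>1$, take $a=0$.
* If $|v_j|\le1$, the choices $a=\pm\phi$ generate the same control, so their final values $v_{j+1}$ differ by $2\phi$. Take one with $|v_{j+1}-v_j|\ge\phi$. Since $V''=4$ on $(-2,2)$, the bracket is at least $2\phi^2$ at the end of the window.

Over any complete window, the increment of $U$ is at most $200\varepsilon$. In the second case it is at most $200\varepsilon-\phi^2$. Over an initial part of a window it is at most $200\varepsilon+\frac14$.

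*One stage.* Suppose (i) never occurs, so that $Q>-\frac12$. Suppose also that $U\le\frac12$ at the start of the stage. Since $200\varepsilon J\le\frac12$, we have $U\le\frac54$ throughout the stage. Hence $V(v)=Q-U\ge-\frac74$, and (22) gives

$$
v\ge-1\quad\text{throughout the stage}. \tag{24}
$$

Call a window *low* if $v\le\frac12$ somewhere in it. The increment of $U$ over every low window is at most $200\varepsilon-\phi^2$. For $|v_j|\le1$ this was shown above. Otherwise $v_j>1$ by (24), $a=0$, and $v$ falls by at least $\frac12$ within the window. Then $\int(\nu-\bar\rho)^2\ge\frac14\ge\phi^2$, and (23) applies.

Suppose there are $J'\ge1$ low windows. At a time in the last one at which $v\le\frac12$,

$$
-\tfrac12-9\le U\le\tfrac54-(J'-1)\phi^2.
$$

Thus $J'\le11/\phi^2=\vartheta J$.

So $v\ge\frac12$ outside a set of measure at most $\vartheta J$, and $v\ge-1$ on that set. The stage contributes to (20) at least

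$$
\frac12\,\frac{J^{m-1}}{(m-1)!}-\frac32\,\vartheta J\,\frac{(2J)^{m-2}}{(m-2)!}\ge\frac{J^{m-1}}{4(m-1)!}. \tag{25}
$$

The unit in (25) is $\kappa_k\tau_k^m=N/\phi$, which is the same for every stage.

*Passing to the next stage.* At the end of the stage, $Q\le18v_++\frac54$ and $v\ge-1$. In the next units these quantities become $Q'=Q/\Lambda^{2-1/m}$ and $v'=v/\Lambda^{1-1/m}$. By (22),

$$
U'\le Q'-10v'\le\Lambda^{-(1-1/m)}\Big(\frac{18v_++5/4}{\Lambda}-10v\Big)\le\frac{11}{\sqrt\Lambda}\le\frac12.
$$

The first stage starts with $U=0$, so the analysis applies to all stages by induction.

### 4.4. Results

For $\varepsilon\le\varepsilon_0$, Test B verifies the hypothesis of Lemma 5 with

$$
K_0=\frac{KNJ^{m-1}}{4(m-1)!\,\phi}\ge cN\varepsilon^{\frac12-m}\Big(1+\ln\frac\ell\delta\Big),\qquad
K_1=\frac{\kappa_K\tau_K}4\ge c\Psi(\ell).
$$

The second estimate uses $\kappa_K\ge\ell/(10\Lambda)$. In this range of $\varepsilon$, the first gives $K_0\ge c\Phi(\ell)$.

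For $\varepsilon>\varepsilon_0$, the factor $1+1/\varepsilon$ is bounded in terms of $m$, and the claims follow from (21) and (18). This proves Theorem 1(b). ∎

The theorem also settles the case of a purely additive budget.

**Corollary 1.** *Under Assumptions 1 and 2, let $m\ge2$ and $\Pi>0$. Consider all controllers with*

$$
\limsup_{T\to\infty}\frac1T\int_0^T(\nu^2-\rho^2)\,dt\le\Pi
$$

*for every admissible pair. Over these controllers, $\inf E_0(L)\asymp N(1+L^2/\Pi)^{m-1/2}$.*

*Proof.* Every such controller is $(\Pi/L^2,L)$-economical. Conversely, every $(\Pi/(2L^2),L)$-economical controller meets the stated budget. Apply both parts of Theorem 1 with $\delta=\ell=L$. ∎

For a plant of order $n\ge2$, a guaranteed tracking error $E\ge CN$ therefore costs a worst-case excess in the mean of $(\hat gu)^2$ of order $L^2(N/E)^{2/(2n-1)}$. The exponent is $2/3$ for $n=2$ and $2/7$ for $n=4$, the two plant orders simulated in [3].

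## 5. Conclusions

For integrator chains of order $m\ge2$ with amplitude-bounded disturbance and noise, the trade-off between tracking accuracy and control energy is determined up to constants depending on $m$. A small relative energy margin $\varepsilon$ costs a factor $\varepsilon^{-(m-1/2)}$ in tracking error. A wide range of disturbance levels costs a logarithmic factor, where linear time-invariant designs pay at least a linear one. The geometric cascade of [3] attains the optimal order once it is modified as in (5) and (6), and (7)–(9) give its depth and bandwidths.

The constants have not been optimized and the design has not been simulated, so the tuning rule fixes scalings rather than practical gains. The lower bound uses worst-case bounded noise, and better accuracy may be possible when the noise is known to be random or confined to high frequencies. Sharp constants, and conditions ensuring Assumption 1 under an uncertain input gain, remain to be found.

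## Appendix A. The maximal operator

For a locally integrable $f$ that vanishes on $(-\infty,0)$, let

$$
\mathcal Mf(t)=\sup_{\tau>0}\frac1\tau\int_{t-\tau}^t|f|.
$$

The Hardy–Littlewood theorem [18] states that $\|\mathcal Mf\|_q\le\frac q{q-1}\|f\|_q$ for $1<q<\infty$. Clearly $\|\mathcal Mf\|_\infty\le\|f\|_\infty$. Both inequalities hold on $(0,T)$ because $\mathcal M$ is causal. Moreover, $|f|\le\mathcal Mf$ by Lebesgue's differentiation theorem, and $\mathcal Mf\le(\mathcal M|f|^\beta)^{1/\beta}$ for $\beta\ge1$ by Jensen's inequality.

A nonnegative nonincreasing kernel $k$ on $[0,\infty)$ is a superposition of indicators of intervals $[0,\tau]$. Hence $|k*f|\le(\int_0^\infty k)\,\mathcal Mf$.

For $0\le j\le m$, the functions $s^jG(s)$ and $s^{-j}(1-G(s))$ are proper and have all their poles at $-1$. Each impulse response is therefore a multiple of the Dirac impulse plus a function bounded by $Ce^{-t/2}$. Rescaling time by $\omega_i$ gives (11).
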